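# The Minimax Complexity of Every Monotone Operator in Combinatorial Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study top-$k$ combinatorial bandits in which the learner sees only a noisy value of a monotone operator applied to the chosen arms. For fixed $k$, we determine the minimax complexity of every such operator through two explicit formulas. For continuous operators, the first gives the sample complexity up to a factor $2^{O(k)}$ and a factor two in accuracy, with no logarithmic loss. The second gives the regret up to a factor $(2k)^{O(k)}\log^4T$. Without continuity, the upper bounds also include the usual single-arm rates. One algorithm attains the sample complexity for all operators at once, without knowing which one it faces, and an exponential factor in $k$ is unavoidable for such an algorithm. To attain the optimal regret it suffices to know one number about the operator, and some knowledge is necessary. As examples, we obtain the sample complexity of every ordered weighted average and the regret of every order statistic. We also show that the average of the maximum and the minimum has a $T^{2/3}$ regret regime.

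## 1. Introduction

**Problem Motivation** A learner repeatedly chooses $k$ out of $n$ arms and observes one noisy number that aggregates their values. Wagde and Saha [14] proposed to assume only that the aggregation operator is monotone, so that a better arm always improves the set. They call this setting `MonCMAB`, and they cite the maximum, the minimum and order statistics as motivating operators. They identify the best set exactly, by a reduction to pairwise comparisons. They leave approximate identification and regret for future work.

**Limitations of Pairwise Reductions** The reduction in [14] compares two arms alongside $k-1$ random companions. For a non-linear operator, almost all choices of companions may hide the difference. Take the minimum, with $k$ arms of value $\gamma$ and all others of value zero. The resulting bound has order $n^{2k-1}/\gamma^2$, although there are fewer than $n^k$ sets. Two basic questions are therefore open. How hard is a given operator? How much harder is it when the learner does not know it?

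**Applications** Slates of recommendations, drug combinations and replicated storage all involve a few slots, many candidates and a poorly understood aggregation rule. We therefore seek the exact dependence on the number of arms, the accuracy and the horizon, and allow constants that depend on $k$.

**Related Work** Table 1 in Appendix A compares the guarantees.

For $k=1$, the sample complexity is $\Theta(n\epsilon^{-2}\log(1/\delta))$ [3, 9]. Our identification theorem extends this result to monotone operators of any fixed arity.

"CSAR" [11] treats sums, and "DART" [1] treats monotone bi-Lipschitz operators. Both assumptions make a better arm visible alongside any companions. We borrow their practice of holding discovered arms fixed, and DART's scoring of arms by random completions.

Han, Wang and Chen [5] classify known links of a sum by their *adversarial* regret. Rajaraman et al. [10] analyze ridge bandits link by link. Hard instances with a few planted arms appear in [5, 12]. General theories do not give sharp rates here: the two bounds in [6] can be exponentially far apart, and the upper bounds in [4] carry an estimation term that grows with $n$.

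Cohen, Schmidt-Kraepelin and Mansour [2] compare players through "witness" teams, which they find by interpolating between two teams. We use the same interpolation idea.

**Our Contributions**

- We give formulas for the minimax sample complexity and regret of a monotone operator (Section 3). They show that instances with $k$ planted arms in a constant background are essentially the hardest.
- We give one algorithm that attains the sample complexity of every operator without knowing it (Theorem 5).
- We give a regret algorithm whose only information about the operator is one number (Theorem 6).
- We compute the rates of standard operators (Corollary 8) and prove two limits on adaptation (Section 5.3).

## 2. Problem Formulation

The arms have unknown values $\mu_1,\dots,\mu_n\in[0,1]$. In round $t$ the learner plays a $k$-set $S_t$ and observes $F(S_t)+\eta_t$, where $F(S)=f((\mu_i)_{i\in S})$. Throughout, $n\ge8k^2$, and $C$ is an absolute constant that may change between occurrences. We write $X+i$ for $X\cup\{i\}$.

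**Assumption 1 (Monotone operator)** *The operator $f:[0,1]^k\to[0,1]$ is symmetric and nondecreasing in each coordinate.*

**Assumption 2 (Sub-Gaussian noise)** *Given the past and $S_t$, the noise $\eta_t$ has mean zero and is $1$-sub-Gaussian.*

Every $[0,1]$-valued instance of [14] with distinct arm values has this form. To see this, let $f(x)$ be the largest $F(S)$ among sets whose sorted values are dominated by the sorted $x$, or zero if there is no such set.

Rank the arms by value, breaking ties in a fixed way. The best $k$ arms are called *optimal*. They form a set $S^*$ that maximizes $F$, and we put $F^*=F(S^*)$. A set $S$ is *$\epsilon$-optimal* if $F(S)\ge F^*-\epsilon$.

**Problem Objective:** We seek two quantities, both defined for learners that **know** $f$, in the worst case over $\mu$ and the noise.

- $N_f^*(n,\epsilon,\delta)$ is the smallest budget of rounds that suffices to output an $\epsilon$-optimal set with probability $1-\delta$.
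- $R_f^*(n,T)$ is the smallest achievable regret $\mathbb E\sum_{t\le T}(F^*-F(S_t))$.

We also ask whether they can be attained without knowing $f$.

## 3. Connecting Arbitrary Instances to Planted Instances

### 3.1. Preliminaries

**Definition 1 (Planted instance)** *A planted instance is a triple $(u,z,K)$ with $z\in[0,1]$, $u\in[z,1]^k$ and $K\subsetneq[k]$. For $A\subseteq[k]$, let*
$$\phi(A)=f\big((u_i)_{i\in A},z,\dots,z\big),\qquad g(A)=\phi([k])-\phi(A).$$
*For $A\subseteq K$, define the search time*
$$\tau(A)=\min_{\emptyset\ne B\subseteq[k]\setminus K}\frac{\binom n{|B|}}{\big(\phi(A\cup B)-\phi(A)\big)^2}\in[n,\infty].$$

The triple describes $k$ arms of values $u_1,\dots,u_k$ among $n-k$ arms of value $z$. The arms indexed by $K$ have been located, and the others are *hidden*. A learner may hold $A$ fixed and search for a group $B$ of hidden arms. This takes about $\tau(A)$ rounds, at regret $g(A)$ per round. It can be best to take $A\ne K$, because a located arm may mask the hidden ones.

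**Definition 2 (Complexities of an operator)** *With suprema over planted instances and $\sup\emptyset=0$, let*
$$H_f(n,\epsilon)=\sup_{g(K)>\epsilon}\ \min_{A\subseteq K}\tau(A),$$
$$\rho_f(n,T)=\sup_{g(K)>0}\ \min\Big\{T\,g(K),\ \min_{A\subseteq K}g(A)\,\tau(A)\Big\}.$$

**Theorem 3 (Lower Bounds)** *For every operator and every $\delta\le1/8$,*
$$N_f^*(n,\epsilon,\delta)\ge\frac{H_f(n,\epsilon)\log(1/\delta)}{2\cdot4^k},\qquad R_f^*(n,T)\ge\frac{\rho_f(n,T)}{4^{k+3}}.$$

The proof is in Appendix A.3.

### 3.2. Finding a Planted Instance inside an Arbitrary One

A general instance has no constant background. We choose a virtual background value $z$ and use monotonicity to bracket it by real arms.

Given a pool $J$ of arms, a *completion* of a set $A$ adds $k-|A|$ arms from $J\setminus A$. A *random completion* chooses them uniformly. Given two completions $S'$ and $S$ of $A$, exchange the arms of $S'\setminus S$ one at a time for those of $S\setminus S'$. Each step replaces a set $X+i'$ by $X+i$. We call the resulting pairs $(X,i)$ the *exchange pairs* from $S'$ to $S$. There are at most $k$ of them.

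Let $K$ and $J_0$ be disjoint sets of arms with $S^*\subseteq K\cup J_0$ and $m=|J_0|>64k$. Call the best $\lfloor m/8\rfloor$ arms of $J_0$ *upper*, the next $\lfloor m/8\rfloor$ *middle*, and the rest *low*. Let $z$ be the value of the worst upper arm. That arm is not optimal, so every optimal arm has value at least $z$. For any set $A$ of at most $k$ arms, write
$$\phi(A)=f\big((\mu_i)_{i\in A},z,\dots,z\big),\qquad g(A)=F^*-\phi(A).\tag{1}$$
On subsets of $S^*$, this agrees with Definition 1 for $u=(\mu_i)_{i\in S^*}$.

**Lemma 4 (Bracketing the Background)** *Let $J$ be obtained from $J_0$ by removing at most $m/32$ non-optimal arms. Let $A\subseteq K$ with $|A|\le k$, and take completions from $J$.*

1. *With probability at least $16^{-k}$, a random completion of $A$ adds only upper arms, and then its value is at least $\phi(A)$. With probability at least $16^{-k}$, it adds only middle arms, and then its value is at most $\phi(A)$.*
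2. *Let $B\subseteq S^*\cap J$ have size $j\le k-|A|$. With probability at least $16^{-k}/\binom mj$, a random completion of $A$ has value at least $\phi(A\cup B)$.*
3. *Let $G=\max\{F,b\}$ for a constant $b$. Let $S',S$ be completions of $A$, where $S'$ adds only middle arms. If $G(S)-G(S')\ge k\gamma>0$, then some exchange pair $(X,i)$ satisfies $G(X+i)\ge G(X+v)+\gamma$ for every low arm $v\notin X$.*

**Proof** The upper and middle bands each retain at least $m/8-1-m/32\ge m/16+k$ arms. If the completion is drawn one arm at a time, each draw therefore lands in a prescribed one of these bands with conditional probability at least $1/16$. Monotonicity gives part 1.

The completion contains $B$ with probability at least $1/\binom mj$. Given this, its other new arms are all upper with probability at least $16^{-k}$. This gives part 2.

In part 3, some exchange gains at least $\gamma$. The arm it removes is a middle arm, and so is at least as good as every low arm. ∎

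Part 3 turns a single successful search into a test that can be applied to the whole pool.

## 4. Algorithm

Full descriptions are in Appendix A.2.

Algorithm 1, "Tag-or-Halve", keeps a set of tagged arms and a pool. For every subset of the tagged arms it searches for an unusually good completion. From these searches it extracts a pair $(X,i)$ such that, alongside $X$, arm $i$ clearly beats most of the pool. If $i$ is optimal, it can be tagged. If it is not, then every optimal arm is at least as good as $i$, and half of the pool can be discarded. The algorithm follows both possibilities. Smaller pools are geometrically cheaper, which pays for the branching.

Algorithm 2, "Identify", repeats Tag-or-Halve and selects among the sets that it lists.

Algorithm 3, "Roster-Elimination", minimizes regret. It replaces branching by a small roster of promising arms, and it adds three safeguards. It removes arms that make random completions costly. It interrupts the measurement of any set that is clearly poor. It also stops using a subset of the roster once the regret of doing so exceeds a given allowance.

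None of these algorithms evaluates $f$.

## 5. Theoretical Analysis

### 5.1. Sample Complexity and Regret Analysis

**Theorem 5 (Theoretical Performance of Identify)** *Given $h\ge n$ and $\delta\in[e^{-n},1/8]$, Identify uses at most $C^kh\log(1/\delta)$ rounds. For every $f$, $\mu$ and $\epsilon\ge0$ with $H_f(n,\epsilon)\le h$, its output is $(\epsilon+\sqrt{n/h})$-optimal with probability at least $1-\delta$.*

The parameter $h$ can be read off from the available budget, so the algorithm needs neither $f$ nor $\epsilon$.

**Theorem 6 (Theoretical Performance of Roster-Elimination)** *Let $T\ge n$. Given any $R\ge\rho_f(n,T)$, Roster-Elimination has regret at most $(2k)^{Ck}(R+\sqrt{nT})\log^4T$ for every $\mu$.*

The proofs are in Appendices A.4 and A.5.

**Corollary 7 (Minimax Rates)** *Let $f$ be continuous, with $f(0,\dots,0)=0$ and $f(1,\dots,1)=1$. For $0<\epsilon<1$, $\delta\in[e^{-n},1/8]$ and $T\ge n$,*
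$$C^{-k}N_f^*(n,2\epsilon,\delta)\ \le\ H_f(n,\epsilon)\log(1/\delta)\ \le\ C^kN_f^*(n,\epsilon,\delta),$$
$$4^{-k-3}\rho_f(n,T)\ \le\ R_f^*(n,T)\ \le\ (2k)^{Ck}\rho_f(n,T)\log^4T.$$
*Given any budget of at least $C^kN_f^*(n,\epsilon,\delta)$ rounds, Identify finds a $2\epsilon$-optimal set with probability $1-\delta$, without knowing $f$.*

### 5.2. Rates of Standard Operators

An *ordered weighted average* is $f(x)=\sum_j\alpha_jx_{(j)}$, where $x_{(1)}\ge\dots\ge x_{(k)}$ and the weights are nonnegative with sum one. Put $W_j=\alpha_1+\dots+\alpha_j$.

**Corollary 8** *Fix $k$. Let $\epsilon,\delta,T$ be as in Corollary 7, and let $\tilde\Theta$ hide powers of $\log T$.*

1. *Every ordered weighted average has $N_f^*=\Theta\big(\min_j n^jW_j^{-2}\,\epsilon^{-2}\log(1/\delta)\big)$.*
2. *The $j$-th largest value has $R_f^*=\tilde\Theta\big(\min\{T,\sqrt{n^jT}\}\big)$.*
3. *For $k\ge2$, the midrange $(\max+\min)/2$ has $R_f^*=\tilde\Theta\big(\min\{n^{1/3}T^{2/3},\sqrt{n^{k-1}T}\}\big)$.*

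In part 3, the $T^{2/3}$ term arises because the learner must leave out the best arm to see the others individually. A similar two-regime rate is known for submodular bandits measured against a greedy benchmark [13].

### 5.3. Limits of Adaptation

The exponential factor in the last statement of Corollary 7 comes from Theorem 5. Over all monotone operators, such a factor cannot be avoided.

**Proposition 9** *Let $k\ge10$, $n=2^k$, $\epsilon=1/(64k^2)$ and $\delta=1/8$. There is a family of operators, each with $N_f^*(n,0,\delta)\le Ck^7n$, such that any single learner that finds $2\epsilon$-optimal sets with probability $1-\delta$ for the whole family needs at least $2^kn$ rounds.*

For regret, some knowledge of the operator is necessary even when $k=3$.

**Proposition 10** *Let $k\ge3$, $n\le T\le\binom n{k-1}$ and $R\ge n$. Suppose a learner has regret at most $R$ on every instance of the operator $\frac12\max$. Then it has regret at least $2^{-k-4}T\sqrt{n/R}$ on some instance of the midrange.*

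Thus the near-optimal regret $\tilde O(\sqrt{nT})$ for the first operator forces regret $\tilde\Omega(n^{1/4}T^{3/4})$ for the second. A similar contrast between identification and regret occurs in adaptation to smoothness [8].

**Remark 11** *For fixed $k$, the results compare with earlier ones as follows.*

- *For the minimum in Section 1, Identify finds $S^*$ with constant confidence in $O(n^k/\gamma^2)$ rounds, against order $n^{2k-1}/\gamma^2$ for the bound in [14]. The same algorithm needs only $O(n/\epsilon^2)$ rounds for the maximum, the mean and the midrange.*
- *CSAR and DART have better dependence on $k$ within their own classes of operators. Those classes exclude the maximum, the minimum and the other order statistics of the arm values.*

## 6. Conclusion

For a fixed number of slots, the difficulty of a monotone operator is governed by its values on planted instances. These values determine both the sample complexity and the regret. Not knowing the operator costs only a constant factor in samples, while it can cost a polynomial factor in regret.

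**Future Work:** We have not determined the best base of the exponential in Theorem 5, or whether the logarithms in Theorem 6 are needed. For discontinuous operators, rates below $n/\epsilon^2$ and $\sqrt{nT}$ remain to be characterized.

## References

[1] M. Agarwal, V. Aggarwal, A. K. Umrawal and C. Quinn. DART: Adaptive accept reject algorithm for non-linear combinatorial bandits. *AAAI*, 2021. Revised version: arXiv:2011.07687.

[2] L. Cohen, U. Schmidt-Kraepelin and Y. Mansour. Dueling bandits with team comparisons. *NeurIPS*, 2021.

[3] E. Even-Dar, S. Mannor and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 7, 2006.

[4] D. Foster, S. Kakade, J. Qian and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487.

[5] Y. Han, Y. Wang and X. Chen. Adversarial combinatorial bandits with general non-linear reward functions. *ICML*, 2021.

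[6] S. Hanneke and K. Wang. A complete characterization of learnability for stochastic noisy bandits. arXiv:2410.09597.

[7] T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[8] A. Locatelli and A. Carpentier. Adaptivity to smoothness in X-armed bandits. *COLT*, 2018.

[9] S. Mannor and J. Tsitsiklis. The sample complexity of exploration in the multi-armed bandit problem. *JMLR*, 5, 2004.

[10] N. Rajaraman, Y. Han, J. Jiao and K. Ramchandran. Statistical complexity and optimal algorithms for nonlinear ridge bandits. *Annals of Statistics*, 2024.

[11] I. Rejwan and Y. Mansour. Top-k combinatorial bandits with full-bandit feedback. *ALT*, 2020.

[12] M. Simchowitz, K. Jamieson and B. Recht. Best-of-K bandits. *COLT*, 2016.

[13] A. Tajdini, L. Jain and K. Jamieson. Nearly minimax optimal submodular maximization with bandit feedback. *NeurIPS*, 2024.

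[14] A. A. Wagde and A. Saha. Efficient algorithms for combinatorial-bandits with monotonicity. *OPT Workshop on Optimization for Machine Learning*, 2025.

## Appendix A. Supplementary Material

| Algorithm | Operators | Guarantee for fixed $k$ |
|---|---|---|
| Identify (Theorem 5) | all monotone, unknown | $O((H_f(n,\epsilon)+n/\epsilon^2)\log(1/\delta))$ rounds for error $2\epsilon$ |
| Roster-Elimination (Theorem 6) | all monotone, $\rho_f$ known | regret $\tilde O(\rho_f(n,T)+\sqrt{nT})$ |
| SEEKS-IC [14] | strictly monotone, unknown | $\tilde O(\sum_i\Delta_i^{-2})$ rounds, with gaps averaged over companions |
| DART [1] | monotone and bi-Lipschitz | regret $\tilde O(\sqrt{nT})$ |
| CSAR [11] | sum | regret $\tilde O(\sqrt{nT})$ |

Table 1: Guarantees for top-$k$ selection with full-bandit feedback.

### A.1. Standard Tools

The mean of $s$ plays of one set is within $w$ of its value, except with probability $2e^{-sw^2/2}$. If each play uses a fresh random completion, the corresponding bound is $2e^{-2sw^2/5}$.

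*Median Elimination* [3] takes a list of $M$ sets, an accuracy $w\le1$ and a confidence parameter $\delta$. It uses at most $CMw^{-2}\log(2/\delta)$ rounds. With probability $1-\delta$, it returns a set whose value is within $w$ of the best in the list. We denote it by $\mathrm{ME}(w,\delta)$. Its proof uses only the tail bound above and Markov's inequality, so it applies under Assumption 2.

UCB on $M$ sets has regret $O(\sqrt{MT\log T}+M)$ [7, Chapter 7].

### A.2. Algorithms

**Algorithm 1: Tag-or-Halve$(K,J,t)$**, with global parameter $h\ge n$.

Put $m=|J|$, $\lambda=5(k+t)$ and $d_j=\frac1{10k}\sqrt{\binom nj/h}$. Completions are taken from $J$.

1. If $|K|=k$, list $K$ and return. If $m\le64k$, list all $k$-subsets of $K\cup J$ and return.
2. List $16^k\lambda$ random completions of $K$.
3. For each $A\subseteq K$ and each $1\le j\le k-|K|$ with $\binom nj\le h$:
   - Draw $16^k\lambda\binom mj$ random completions of $A$. Select $S$ among them by $\mathrm{ME}(d_j,e^{-\lambda})$.
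   - Draw $16^k\lambda$ further random completions $S'$ of $A$. Collect the exchange pairs from each $S'$ to $S$.
4. For each collected pair $(X,i)$ and each $v\in J\setminus X$, let $y(v)$ be the mean of $\lceil10\lambda/d_1^2\rceil$ plays of $X+v$. The *score* of the pair is $y(i)-\operatorname{median}(y)$.
5. If no pair was collected, return. Otherwise take a pair $(X,i)$ of highest score, with its measurements $y$, and put
$$J'=(X\cap J)\cup\{v\in J\setminus X:\ y(v)>\operatorname{median}(y)\}.$$
6. Call Tag-or-Halve$(K+i,J\setminus\{i\},t)$ and Tag-or-Halve$(K,J',t+1)$.

**Algorithm 2: Identify$(h,\delta)$.** Put $\xi=\sqrt{n/h}$.

1. Repeat $\lceil\log_2(2/\delta)\rceil$ times: run Tag-or-Halve$(\emptyset,[n],0)$, and select a winner among the listed sets by $\mathrm{ME}(\xi/2,1/4)$.
2. Select the output among the winners by $\mathrm{ME}(\xi/2,\delta/2)$.

**Algorithm 3: Roster-Elimination$(T,R)$.** Put
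$$R'=R+\sqrt{nT},\quad\ell=\lceil10\log(2T)\rceil,\quad w_s=\sqrt{\ell/s},\quad\kappa=40k\cdot32^k,\quad\Gamma=2\ell(10k\kappa)^2.$$

Start with roster $K=\emptyset$ and pool $J=[n]$, and stop after $T$ rounds. The algorithm runs in *epochs*, each divided into *stages* $L=1,2,4,\dots$. It uses two subroutines.

*Measuring a set with floor $b$.* Play the set up to $L$ times. Stop after play $s$ if the running mean is below $b-w_s$. Return the larger of $b$ and the final mean.

*Pruning with estimates $(y(v))_{v\in J\setminus X}$.* Let $I=\{v:y(v)\ge\max y-2w_L\}$. If $|I|\le k$, move $I\cup(X\cap J)$ from the pool to the roster and end the epoch at once, discarding any marks. Otherwise, *mark* every $v$ with $y(v)<\max y-4w_L$.

Before each epoch, check two conditions. If the roster has grown $k$ times, finish by running UCB on the $k$-subsets of $K$. Otherwise, if $|J|\le64k$, finish by running UCB on the $k$-subsets of $K\cup J$.

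At the start of an epoch, every $A\subseteq K$ with $|A|\le k$ is *active*. In stage $L$, do the following for each active $A$, omitting steps 2 and 3 when $|A|=k$.

1. Play $nL$ random completions of $A$ once each. Let $b_A$ be the mean reward.
2. For each $v\in J$, play $L$ random completions of $A+v$ once each. Prune with their means, taking $X=\emptyset$.
3. For each $1\le j\le k-|A|$ with $L_j:=\lfloor nL/\binom nj\rfloor\ge1$:
   - Draw $16^k\ell\binom nj$ random completions of $A$ and play each $L_j$ times. Let $S$ have the highest mean.
   - Draw $16^k\ell$ further random completions $S'$ of $A$. For each exchange pair $(X,i)$ from each $S'$ to $S$, measure every $X+v$, $v\in J\setminus X$, with floor $b_A$, and prune with these estimates.

At the end of the stage, delete the marked arms. End the epoch if more than a $1/32$ fraction of its initial pool has been deleted. Otherwise, deactivate every $A$ with
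$$nL\Big(\max_{A'\text{ active}}b_{A'}-b_A\Big)>3\Gamma R'.$$

### A.3. Proof of Theorem 3

Use standard Gaussian noise and fix a planted instance $(u,z,K)$. Put the located arms in fixed positions. Put the hidden arms in uniformly random distinct positions $\theta$ among the rest.

Let $P$ be the joint law of $\theta$ and the interaction. Let $P_0$ be the same law when the hidden arms are given value $z$. Under $P_0$, the interaction is independent of $\theta$. Hence, given the interaction, any set it contains meets the hidden arms with probability at most $k^2/(n-k)\le1/7$.

Consider a fixed set whose located arms are $A$. It contains a given group $B$ of $j$ hidden arms with probability at most $\binom kj/\binom{n-k}j\le2^{k+1}/\binom nj$. If its hidden arms are exactly $B$, its mean rewards under the two laws differ by $\phi(A\cup B)-\phi(A)$. Summing over $B$, the expected squared difference is at most $2\cdot4^k/\tau(A)$.

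Let $A_t$ be the located arms in $S_t$. The chain rule gives
$$\mathrm{KL}(P_0\|P)\le4^k\,\mathbb E_0\sum_t\frac1{\tau(A_t)},\tag{2}$$
where the sum runs over the rounds whose rewards are observed.

**Sample complexity.** Let $g(K)>\epsilon$, and consider a successful learner with budget $N$. An output that contains no hidden arm is not $\epsilon$-optimal. This event has probability at most $\delta$ under $P$ and at least $6/7$ under $P_0$. By data processing,
$$\mathrm{KL}(P_0\|P)\ge\tfrac67\log(1/\delta)-\log2\ge\tfrac12\log(1/\delta).\tag{3}$$
By (2), the left side is at most $4^kN/\min_A\tau(A)$. Taking the supremum over planted instances gives the first bound.

**Regret.** Let $g(K)>0$, and let $\rho$ be the minimum in the definition of $\rho_f$ for this instance. Put $a=\rho/4^{k+2}$. Let $\sigma$ be the first round with $\sum_{t\le\sigma}g(A_t)\ge a$. Since $g(A_t)\ge g(K)\ge\rho/T$, we have $\sigma\le T$.

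Stop the interaction after $S_\sigma$ is chosen and before its reward is seen. Since $1/\tau(A)\le g(A)/\rho$, inequality (2) gives $\mathrm{KL}\le4^ka/\rho=1/16$. By Pinsker's inequality, the stopped laws are within $0.18$ in total variation.

Consider the event that at least half of $\sum_{t\le\sigma}g(A_t)$ comes from rounds that avoid the hidden arms. By Markov's inequality it has probability at least $5/7$ under $P_0$, and hence more than $1/2$ under $P$. In each such round, the regret under $P$ equals $g(A_t)$. The expected regret is therefore at least $a/4$. ∎

### A.4. Proof of Theorem 5

**Proof of the sample complexity.** Halving leaves at most $m/2+k\le2m/3$ arms. So a call with counter $t$ has $m\le n(2/3)^t$, and also $n(2/3)^t\ge1$.

Since $\binom mj/\binom nj\le m/n$, step 3 uses at most $C^k(t+1)^2hm/n$ rounds. It collects at most $32^kk^2\lambda$ pairs, so step 4 obeys the same bound. Each call lists at most $C^k(t+1)$ sets.

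At most $\binom{a+t}a$ calls have $|K|=a$ and counter $t$. Moreover,
$$\sum_{a\le k}\sum_{t\ge0}\binom{a+t}a(t+1)^2\Big(\frac23\Big)^t\le C\sum_{a\le k}\sum_{t\ge0}\binom{a+t}a\Big(\frac34\Big)^t=C\sum_{a\le k}4^{a+1}.$$
One run therefore uses at most $C^kh$ rounds and lists at most $C^kn$ sets. Selecting its winner costs at most $C^kn/\xi^2=C^kh$ rounds. The final selection costs $C\xi^{-2}\log^2(1/\delta)$, which is at most $Ch\log(1/\delta)$ because $\log(1/\delta)\le n$.

**Proof of the correctness.** Say that a call is *correct* if $K\subseteq S^*\subseteq K\cup J$. The first call is correct, and a correct call that returns in step 1 lists $S^*$. We claim that any other correct call lists an $\epsilon$-optimal set or has a correct child, except with conditional probability $5e^{-\lambda}$.

Apply Lemma 4 with $J_0=J$, and use the notation (1).

*Case 1: $g(K)\le\epsilon$.* By part 1 of the lemma, step 2 lists a set of value at least $\phi(K)\ge F^*-\epsilon$, except with probability $e^{-\lambda}$.

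*Case 2: $g(K)>\epsilon$.* Since $H_f(n,\epsilon)\le h$, there are $A\subseteq K$ and a set $B\subseteq S^*\setminus K$ of size $j\ge1$ with
$$\phi(A\cup B)-\phi(A)\ge\sqrt{\tbinom nj/h}=10kd_j.$$
The left side is at most one, so $\binom nj\le h$, and step 3 tries this $A$ and $j$. Each of the following fails with probability at most $e^{-\lambda}$:

- Some completion given to ME has value at least $\phi(A\cup B)$.
- ME meets its accuracy guarantee.
- Some $S'$ adds only middle arms.

When all three hold, $F(S)-F(S')\ge9kd_j\ge9kd_1$. Part 3 of the lemma, with $b=0$, gives a collected pair $(X_0,i_0)$ in which $i_0$ beats every low arm outside $X_0$ by at least $9d_1$.

Call a measurement in step 4 *accurate* if its error is at most $d_1$. Each is inaccurate with probability at most $e^{-4\lambda}$. Two more statements therefore fail with probability at most $e^{-\lambda}$ each:

- For every collected pair $(X,i)$, the measurements of $i$ and of all optimal arms in $J\setminus X$ are accurate. This follows from a union bound over at most $32^kk^2\lambda(k+1)\le e^{3\lambda}$ measurements.
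- Fewer than one fifth of the measurements for $(X_0,i_0)$ are inaccurate. This follows from Markov's inequality.

More than $70\%$ of $J\setminus X_0$ is low. So more than half of the measurements for $(X_0,i_0)$ are at most $F(X_0+i_0)-8d_1$, and this pair has score at least $7d_1$. The selected pair $(X,i)$ therefore also has score at least $7d_1$.

If $i\in S^*$, the first child is correct. Otherwise every optimal arm $v\in J\setminus X$ has $F(X+v)\ge F(X+i)$, and hence
$$y(v)\ge y(i)-2d_1>\operatorname{median}(y).$$
In that case the second child is correct. This proves the claim.

Now follow correct children from the first call. No pair $(|K|,t)$ repeats along this path, so the total failure probability is at most $k\sum_{t\ge0}5e^{-5(k+t)}<0.04$. Each repetition thus produces an $(\epsilon+\xi/2)$-optimal winner with conditional probability at least $1/2$. Some repetition does so except with probability $\delta/2$. The final selection loses at most $\xi/2$ except with probability $\delta/2$. ∎

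### A.5. Proof of Theorem 6

Let $\psi_J(A)$ be the mean value of a random completion of $A$ from $J$.

We work on the event that every running mean of $s$ plays is within $w_s$ of its expectation. There are at most $T^2$ such means, so by Appendix A.1 this fails with probability at most $1/(2T)$. Step 3 below uses two more events per epoch, each failing with probability at most $e^{-\ell}$. All failures together contribute at most one to the expected regret.

On this event, a measurement with floor $b$ estimates $\max\{F,b\}$ to within $w_L$. If it uses $s\ge2$ plays, the set has value at least $b-2w_{s-1}$. Its total regret is therefore at most
$$L\big((F^*-b)_++4w_L\big).\tag{4}$$
This also holds for $s=1$.

A completed stage $L$ takes at least $nL$ rounds. So every stage that begins satisfies
$$nL\le2T,\qquad(2\kappa+2)\,nLw_L\le(2\kappa+2)\sqrt{2\ell nT}\le\Gamma R'.\tag{5}$$

**Step 1: Pruning is safe.** Let $A\subseteq K$ with $r=k-|A|\ge1$, and let $v,v'\in J$ be distinct. Completions that contain both arms cancel, so
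$$\psi_J(A+v)-\psi_J(A+v')=\frac{|J|-r}{|J|-1}\,\mathbb E\big[F(A\cup W+v)-F(A\cup W+v')\big].\tag{6}$$
Here $W$ is a uniform $(r-1)$-subset of $J\setminus\{v,v'\}$. The difference inside the expectation is nonnegative whenever $\mu_v\ge\mu_{v'}$.

Thus every pruning uses $w_L$-accurate estimates of a quantity that is nondecreasing in $\mu_v$. A marked arm is strictly worse than all arms of $I$, and there are more than $k$ of these. Hence $S^*\subseteq K\cup J$ always holds.

The best arm of $J$ lies in $X$ or in $I$. Each growth of the roster therefore adds an optimal arm, unless $S^*\subseteq K$ already. After $k$ growths, $S^*\subseteq K$. Also $|K|\le2k^2$ throughout. The final UCB phase thus includes $S^*$ among at most $(2k)^{Ck}$ sets, and its regret is within the claimed bound.

Now fix an epoch, with initial pool $J_0$ of size $m$. Define the bands, $\phi$ and $g$ from $J_0$ as in Section 3.2. Lemma 4 applies in every stage of this epoch.

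**Step 2: Random completions behave like the background.** We claim that in every stage $L$, each active $A$ satisfies
$$|\psi_J(A)-\phi(A)|\le\kappa w_L,\qquad\text{and hence}\qquad|b_A-\phi(A)|\le(\kappa+1)w_L.\tag{7}$$
This is trivial if $L=1$ or $|A|=k$. Otherwise, suppose that $A$ is active in stage $L$ and that the epoch continues with pool $J'$. We prove (7) for stage $2L$.

The arms of $J'$ were not marked, so their values $\psi_J(A+v)$ differ by at most $6w_L$. In (6), the prefactor is at least $1/2$, and the difference has constant sign. Also $W\subseteq J'$ with probability at least $2^{-k}$. So for distinct $v,v'\in J'$ and $W$ uniform in $J'\setminus\{v,v'\}$,
$$\mathbb E\big|F(A\cup W+v)-F(A\cup W+v')\big|\le12\cdot2^kw_L.$$

Take two uniformly random disjoint $r$-subsets of $J'$ and exchange their arms in random order. The display shows that the values of the two completions differ by at most $12k2^kw_L$ in expectation. For two independent $r$-subsets, pass through a random third subset disjoint from both; this doubles the bound. By Jensen's inequality, a random completion $S$ of $A$ from $J'$ satisfies
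$$\mathbb E|F(S)-\psi_{J'}(A)|\le24k2^kw_L.$$

By Lemma 4, each of the events $F(S)\ge\phi(A)$ and $F(S)\le\phi(A)$ has probability at least $16^{-k}$. Hence $|\psi_{J'}(A)-\phi(A)|\le24k\,32^kw_L\le\kappa w_{2L}$, as claimed.

**Step 3: The epoch cannot last too long.** Put $K^*=K\cap S^*$. Since $R\ge\rho_f(n,T)$, one of two cases holds.

- (a) $Tg(K^*)\le R$. Put $A^*=K^*$ and $N=T$.
- (b) There are $A^*\subseteq K^*$ and $B\subseteq S^*\setminus K$, with $j=|B|\ge1$ and $x=\phi(A^*\cup B)-\phi(A^*)>0$, such that $g(A^*)\binom nj/x^2\le R$. Put $N=\binom nj/x^2$.

In both cases $N\ge n$ and $Ng(A^*)\le R$. We claim that every stage has $nL\le2\Gamma N$, and that $A^*$ is never deactivated.

In a stage with $nL\le2\Gamma N$ in which $A^*$ is active, (5) and (7) give
$$nL\big(\max_{A'}b_{A'}-b_{A^*}\big)\le nL\big(g(A^*)+(\kappa+2)w_L\big)\le3\Gamma R'.$$
So $A^*$ stays active. In case (a), the claim now follows from $nL\le2T$.

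In case (b), consider the first stage with $nL\ge\Gamma N$. It has $nL\le2\Gamma N$, and it suffices to show that it is the last stage of the epoch. In this stage $L\ge L_j\ge\Gamma/(2x^2)$, so
$$w_L\le w_{L_j}\le\frac{x}{10k\kappa}.$$

Apply Lemma 4 to the search with $A^*$ and $j$. Except with probability $e^{-\ell}$ each, some searched completion has value at least $\phi(A^*\cup B)$, and some $S'$ adds only middle arms. For $G=\max\{F,b_{A^*}\}$, inequality (7) then gives
$$G(S)-G(S')\ge x-2w_{L_j}-(\kappa+1)w_L\ge7kw_L.$$

By part 3 of the lemma, some exchange pair $(X,i)$ separates $i$ from all low arms outside $X$ by $7w_L$. Its pruning either enlarges the roster or marks all those arms. They number at least $3m/4-m/32-k>m/32$. Either way, the epoch ends.

**Step 4: Summing the regret.** Suppose $A$ remains active after stage $L$. Comparing it with $A^*$ and using (5) and (7),
$$nL\,g(A)\le nL\,g(A^*)+(2\kappa+2)nLw_L+3\Gamma R'\le6\Gamma R'.$$
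Since also $n\le R'$, every active $A$ in every stage satisfies $nL\,g(A)\le12\Gamma R'$.

The work on $A$ in one stage includes at most $C^k\ell nL$ plays of random completions. Their number is fixed before they are drawn, and an interruption can only lower their total regret. Their conditional expected regret per play is $F^*-\psi_J(A)\le g(A)+\kappa w_L$. For step 2 of the algorithm, this holds after averaging over $v$.

The remaining work on $A$ consists of at most $C^k\ell n$ measurements with floor $b_A$, each bounded by (4). Using (5) and (7), the total for $A$ in one stage is at most $C^k\ell\Gamma R'\le C^k\ell^2R'$.

There are at most $(2k^2+1)^k$ sets $A$, at most $\ell$ stages per epoch, and at most $k+1+32\log n\le Ck\ell$ epochs. Multiplying these bounds proves the theorem. ∎

### A.6. Proofs of Corollaries 7 and 8

**Corollary 7.** By continuity, for every $\gamma\in(0,1]$ there is a constant vector $u$ with $f(u)=\gamma$. The planted instance $(u,0,\emptyset)$ has $g(\emptyset)=\gamma$ and $\tau(\emptyset)\ge n/\gamma^2$.

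Letting $\gamma\downarrow\epsilon$ gives $H_f(n,\epsilon)\ge n/\epsilon^2$. Taking $\gamma=\sqrt{n/T}$ gives $\rho_f(n,T)\ge\sqrt{nT}$. The additive terms in Theorems 5 and 6 are therefore absorbed, and Theorem 3 supplies the reverse inequalities. ∎

**Corollary 8, part 1.** Put $W_0=0$. Then $f(x)=\int_0^1W_{|\{i:x_i>s\}|}\,ds$. In a planted instance, let $a(s)$ and $b(s)$ count the located and hidden arms with value above $s$. Then
$$g(K)=\int_z^1\big(W_{a(s)+b(s)}-W_{a(s)}\big)\,ds.$$

Let $B$ consist of the best $j$ hidden arms, or all of them if there are fewer. A level with $b(s)\le j$ contributes equally to $g(K)$ and to $\phi(K\cup B)-\phi(K)$. A level with $b(s)>j$ contributes at most one to $g(K)$, and exactly $W_j$ to $\phi(B)-\phi(\emptyset)$. So one of these two increments is at least $W_jg(K)/2$, and
$$\min_{A\subseteq K}\tau(A)\le\frac{4\binom nj}{W_j^2g(K)^2}.\tag{8}$$

Conversely, take $z=0$, $K=\emptyset$ and $u_i=\gamma\downarrow\epsilon$. Together with (8), this shows that $H_f(n,\epsilon)$ lies between $\min_j\binom nj/(W_j\epsilon)^2$ and four times that quantity.

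**Part 2.** With the same $B$, we have $\phi(K\cup B)=\phi([k])$. Hence $g(K)\tau(K)\le\binom nj/g(K)$, and $\rho_f\le\min\{T,\sqrt{\binom njT}\}$. Equality is attained at $z=0$, $K=\emptyset$ and $u_i=\min\{1,\sqrt{\binom nj/T}\}$.

**Part 3.** Write $g=g(K)$. By (8) with $j=1$, every planted instance contributes at most $\min\{Tg,16n/g^2\}=O(n^{1/3}T^{2/3})$ to $\rho_f$. If $K\ne\emptyset$, taking $B=[k]\setminus K$ gives $g\,\tau(K)\le\binom n{k-1}/g$. If $K=\emptyset$, then (8) gives $g\,\tau(K)\le16n/g$. So also $\rho_f=O(\sqrt{n^{k-1}T})$.

For the lower bound, take $u=(1,\gamma,\dots,\gamma)$, $z=0$ and $K=\{1\}$. Then
$$g(K)=\frac\gamma2,\qquad\tau(K)=\frac{4\binom n{k-1}}{\gamma^2},\qquad g(\emptyset)\ge\frac12,\qquad\tau(\emptyset)=\frac{4n}{\gamma^2}.\tag{9}$$
Choosing $\gamma=\min\{(n/T)^{1/3},(\binom n{k-1}/T)^{1/2}\}$ gives $\rho_f\ge T\gamma/2$. Corollary 7 now yields all three parts. ∎

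### A.7. Proofs of Propositions 9 and 10

**Proposition 9.** The *level* of a value $x$ is $\lfloor kx\rfloor$. Call $x$ *special* if $1/(2k)\le x<1/k$, so special values have level zero. For a vector $x$, let $q(x)$ count its special coordinates, and let $p(x)$ be the multiset of its positive levels. For each $Z\subseteq[k-2]$, define
$$2k^2f_Z(x)=\sum_i\lfloor kx_i\rfloor+\frac{q(x)}{4k}\mathbf 1\{p(x)=Z\}+\frac18\mathbf 1\{p(x)=[k-2],\ q(x)=2\}.$$

The last two terms total at most $3/8$. Increasing a coordinate either raises the first term by at least one, or preserves $p$ without decreasing $q$. So $f_Z$ satisfies Assumption 1.

*A learner that knows $Z$.* Measure each set to accuracy $1/(40k^3)$, which reveals its sum of levels by rounding. Measuring $n$ sets with linearly independent indicator vectors reveals every level.

If at least $k$ arms have positive level, any $k$ arms of highest level are an optimal choice. Otherwise take all arms of positive level. If their levels form neither $Z$ nor $[k-2]$, every completion is optimal.

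In the remaining cases, arms with levels $Z$ are available. The value of a completion of these arms by level-zero arms reveals how many of the added arms are special. At most $n$ linearly independent completions identify all special arms, and hence an optimal set. In total, $O(nk^6\log n)=O(k^7n)$ rounds suffice.

*A learner that does not know $Z$.* Choose $Z$ uniformly. Use fixed arms of levels $1,\dots,k-2$, two special arms in random positions, and value zero elsewhere. Use Gaussian noise, and let $P_0$ give the special arms value zero. Under $P_0$, the interaction is independent of $Z$ and of the two positions.

A fixed set meets the special arms with probability at most $4k/n$. Independently, its positive levels equal $Z$ with probability at most $2^{2-k}$. It receives the last term of $f_Z$ with probability at most $4/n^2$. Its expected squared difference in mean reward is thus at most
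$$\frac2{(2k^2)^2}\Big(\frac1{4k^2}\cdot\frac{4k}n\cdot2^{2-k}+\frac1{64}\cdot\frac4{n^2}\Big)\le4^{-k}.$$

With budget $N$, this gives $\mathrm{KL}(P_0\|P)\le N4^{-k}/2$. A set without special arms falls short of the optimum by at least $1/(16k^2)=4\epsilon$. So (3) applies, and $N\ge4^k=2^kn$. ∎

**Proposition 10.** Use the planted instance (9) for the midrange, with $\gamma^2=n/(8\cdot4^kR)$ and Gaussian noise. Under $P_0$, the mean reward is $\frac12\mathbf 1\{1\in S\}$. This is also an instance of $\frac12\max$. By assumption, the learner omits arm 1 in at most $2R$ rounds in expectation under $P_0$. By (2) and (9),
$$\mathrm{KL}(P_0\|P)\le4^k\gamma^2\Big(\frac{2R}{4n}+\frac T{4\binom n{k-1}}\Big)\le4^k\gamma^2\frac Rn=\frac18.$$

By Pinsker's inequality, each round avoids the hidden arms with probability at least $6/7-1/4>1/2$ under $P$. Such a round has regret at least $\gamma/2$. The expected regret is therefore at least $\gamma T/4\ge2^{-k-4}T\sqrt{n/R}$. ∎
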